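# The Price of Initial Ordering of Variables: Sharp Worst-Case Prediction Error of Two-Step Selection in Normal Linear Models

Claude

*Autonomous unpublished manuscript*

*Ordering $M$ regressors by their t statistics in the full model reduces all subsets search to a nested list, and is known to preserve consistency. We determine, up to absolute constants, the worst-case in-sample prediction error after this reduction. We assume normal errors, large $M$, at least $2M$ observations, at most $M/4$ non zero coefficients, and given bounds on the eigenvalues of the standardized design. If the lower eigenvalue bound is a fixed $\kappa\le1/2$ and there is no upper bound, the risk inflation has order $(M/\log M)^{1/3}$, against $O(\log M)$ for all subsets search. The lower bound holds for the best model in the list, and an information criterion with a suitable averaging factor attains it. Every ordering computed from the t statistics alone has risk inflation at least of order $M^{1/3}/\log M$. The lower bound for the usual ordering extends to Gaussian random regressors with at least $100M$ observations and, in the large sample limit with $M$ fixed, to Gaussian autoregression.*

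**Keywords** Generalized information criterion; Lower bound; Ordering of variables; Prediction error; Regression and autoregression; Risk inflation.

**Mathematics Subject Classification** 62J05; 62C20; 62M10.

## 1. Introduction

Let the data follow the model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where the $n\times M$ matrix $X$ has rank $M<n$, and $\beta$ and $\sigma^2$ are unknown. Put $\Gamma=\{j:\beta_j\ne0\}$. For $J\subseteq\{1,\dots,M\}$, let $Q(J)$ be the projection on the columns indexed by $J$, and let $RSS(J)=\|Y-Q(J)Y\|^2$. Mielniczuk and Teisseyre (2012) studied the criterion

$$\widetilde{GIC}(J)=n\log\frac{RSS(J)}{n-c_{n,|J|}}+|J|a_n,\qquad 0\le c_{n,j}\le M.\tag{2}$$

It may be minimized over all non empty subsets. Alternatively, following Zheng and Loh (1995, 1997), one sorts the regressors by the absolute values of their t statistics in the full model and minimizes over the $M$ initial segments. For fixed $\beta$, Mielniczuk and Teisseyre proved both versions consistent under the same conditions. Their only spectral condition is a lower bound on the smallest eigenvalue of the design. Pokarowski and Mielniczuk (2015) showed more: for a related criterion and sufficiently large coefficients, the selection error of the ordered search is asymptotically no larger, on the logarithmic scale, than that of the exhaustive one.

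Mielniczuk and Teisseyre also examined the prediction error of the two-step procedure, by simulation. For all subsets search this error is well understood. With a suitable penalty it is $O(\sigma^2s\log(eM/s))$ for every design and every $\beta$ with $s$ non zero coordinates, however small these are (Foster and George, 1994; Birgé and Massart, 2001; Baraud et al., 2009). We ask how much of this guarantee survives the ordering.

The closest result known to us is due to van de Geer et al. (2011, Theorem 3.2). Their upper bound for least squares refitted after thresholding the Lasso contains the largest sparse eigenvalue as a factor. The same reasoning applied to t statistics gives the order $s^2\log M$ when only the smallest eigenvalue is controlled. It leaves open whether a better cut-off would remove the extra factor $s$. Existing lower bounds concern other mechanisms. Those of Yang (2005) and Leeb and Pötscher (2008) arise from requiring consistent selection. Those of Zhang et al. (2017) apply to separable penalties on ill-conditioned designs.

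This article has two aims. The first is to find the exact order of the worst-case prediction error of the ordered search, as a function of $s$, $M$ and both extreme eigenvalues. When only the smallest eigenvalue is controlled, the order $s^2\log M$ is unavoidable for $s$ well below $M^{1/3}$. For larger $s$ the correct order is $\sqrt{sM}$. The second aim is to show that the polynomial loss cannot be removed by another use of the t statistics, and that it also occurs with random regressors and in autoregression.

The results are stated in Sec. 2. Sec. 3 describes the simplest unfavourable design. All proofs are in the Appendix.

## 2. Preliminaries and Results

The symbols $c$, $C$ and $M_0$ denote positive absolute constants, which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Until Sec. 2.4 the design is deterministic. The procedures do not depend on the scaling of columns, so we state the assumptions for the Gram matrix $\Sigma$ of the columns scaled to unit length. Let $0<\kappa\le1/2$, let $2\le\Lambda\le\infty$, and let $s\in\{1,\dots,M\}$.

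(A1) The eigenvalues of $\Sigma$ lie in $[\kappa,\Lambda]$.

(A2) $|\Gamma|\le s$.

For standardized regressors, (A1) with fixed $\kappa$ and $\Lambda=\infty$ is the eigenvalue condition of Mielniczuk and Teisseyre (2012). For the upper bounds we use one member of the family (2). Put $d(j)=j\log(eM/j)$.

(A3) $n\ge2M$, $a_n=1000$ and $c_{n,j}=\min\{M,120\,d(j)\}$.

The numerical values are chosen for ease of proof. What matters is that the averaging factor turns the linear penalty into one of order $d(j)$.

The prediction error of the least squares fit on $J$ is

$$L(J)=\sigma^{-2}\|X\beta-Q(J)Y\|^2 .$$

### 2.1. *All Subsets Search*

The benchmark is an oracle inequality of the kind proved by Birgé and Massart (2001) and Baraud et al. (2009). We include a proof because we need it for criterion (2) and a random family of models.

**Proposition 2.1.** *Assume (A3). Let $\mathcal F$ be a possibly data-dependent family of non empty subsets which contains the full model, and let $\widehat J$ minimize (2) over $\mathcal F$. Then*

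$$E\,L(\widehat J)\le C\,E\min_{J\in\mathcal F}\big\{\sigma^{-2}\|(I-Q(J))X\beta\|^2+d(|J|)\big\}.$$

*In particular, under (A2) and (A3), all subsets search has expected prediction error at most $Cd(s)$.*

### 2.2. *Two-step Procedure*

Let $T_1,\dots,T_M$ be the t statistics in the full model. Let $J_k$ consist of the indices of the $k$ largest $|T_j|$, with $J_0=\emptyset$. The two-step selector $\widehat\Gamma$ minimizes (2) over $J_1,\dots,J_M$. Our lower bounds concern

$$L^*=\min_{0\le k\le M}L(J_k).$$

They therefore apply to every penalty and averaging factor, to multiple testing rules such as that of Bunea et al. (2006), and even to a choice of $k$ made with knowledge of $\beta$.

For $r>0$ and $m\ge1$, write $\ell=\log(e+r)$ and

$$\Psi(r,m)=\min\Big\{r,\ \sqrt r,\ \frac m\ell\log^2\Big(e+\frac{r\ell^2}{m^2}\Big)\Big\}.$$

The worst-case rate is

$$\mathcal R=\frac s\kappa\,\Psi\Big(\frac{\kappa M}{s},\ \min(s,\Lambda)\Big).\tag{3}$$

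**Theorem 2.1.** *Let $n>M\ge M_0$ and $s\le M/4$. There are $X$ and $\beta$ satisfying (A1) and (A2) such that $P(L^*\ge c\mathcal R)\ge3/4$.*

**Theorem 2.2.** *Under (A1)–(A3), $E\,L(\widehat\Gamma)\le C\mathcal R$.*

The criterion in (A3) does not use $s$, $\kappa$, $\Lambda$ or $\sigma$. Thus a single rule attains the lower bound for all their values.

**Remark 2.1.** Fix $\kappa$ and $\delta>0$, and let $\Lambda=\infty$. Up to factors depending on $\kappa$ and $\delta$, the rate $\mathcal R$ is

$$s^2\log M\quad\text{for } s\le M^{1/3-\delta},\qquad\qquad \sqrt{sM}\quad\text{for } s\ge(M\log^2M)^{1/3}.$$

For fixed $\kappa$ and general $\Lambda$, the ratio $\mathcal R/d(s)$ stays bounded exactly when $\min(s,\Lambda,M/s)$ does. This is the full range in which the ordered search retains the guarantee of all subsets search.

Following Foster and George (1994), define the risk inflation of a selector $\widehat J$ as the supremum of $E\,L(\widehat J)/\max(1,|\Gamma|)$. Here the supremum runs over all $\beta$ and all designs satisfying (A1) with $\Lambda=\infty$. For all subsets search under (A3) it is at most $C\log(eM)$.

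**Corollary 2.1.** *Assume (A3) and $M\ge M_0$. Up to absolute constants, the risk inflation of $\widehat\Gamma$ equals*

$$\Big(\frac{M}{\kappa^2\log(e+\kappa M)}\Big)^{1/3}\quad\text{if }\kappa M\ge1,\qquad\qquad M\quad\text{if }\kappa M<1.$$

*No rule that chooses among $J_0,\dots,J_M$ has risk inflation of smaller order.*

**Remark 2.2.** For fixed $s,M,\kappa,\Lambda$ and columns of length $\sqrt n$, the unfavourable coefficients are proportional to $n^{-1/2}$. There is therefore no conflict with consistency for fixed $\beta$. Nor is the loss forced by computational constraints. Under (A1) and (A2), a suitably tuned Lasso has prediction error $O(\sigma^2s\log M/\kappa)$ with high probability (Bickel et al., 2009).

### 2.3. *Other Orderings Based on t Statistics*

Mielniczuk and Teisseyre observe that consistency survives if the Zheng–Loh ordering is replaced by any other asymptotically correct one. For prediction, little is gained unless the new ordering uses more information.

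Call a *t-rule* any measurable, possibly randomized map from the signed vector $(T_1,\dots,T_M)$ to permutations of $\{1,\dots,M\}$. It may depend on $n$ and $M$, but has no other access to $X$ or $Y$. It need not be monotone or symmetric.

**Theorem 2.3.** *Let $n>M\ge M_0$. For every t-rule there are $X$ satisfying (A1) with $\kappa=1/2$, $\Lambda=\infty$, and $\beta$ with $|\Gamma|\le M^{1/3}\log M$, such that with probability at least $3/4$ every initial segment $J$ of the resulting ordering satisfies $L(J)\ge cM^{2/3}$.*

Every selector based on a t-rule thus has risk inflation at least $cM^{1/3}/\log M$. For fixed $\kappa$, the usual ordering is within a factor of order $(\log M)^{2/3}$ of the best t-rule.

### 2.4. *The Case of Random Covariates*

Replace (A1) by the following condition.

(A1') The rows of $X$ are i.i.d. $N(0,\Sigma_0)$ and independent of $\varepsilon$. The matrix $\Sigma_0$ has unit diagonal and eigenvalues in $[\kappa,\Lambda]$, and $n\ge100M$.

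**Theorem 2.4.** *Under (A1'), (A2) and (A3), $E\,L(\widehat\Gamma)\le C\mathcal R$. Conversely, let $M\ge M_0$, $n\ge100M$ and $s\le M/4$. There are $\Sigma_0$ and a non random $\beta$ satisfying (A1') and (A2) for which $P(L^*\ge c\mathcal R)\ge3/4$.*

### 2.5. *Autoregressive Models*

Now let $(Y_i)$ be the stationary causal solution of

$$Y_i=\beta_1Y_{i-1}+\dots+\beta_MY_{i-M}+\varepsilon_i,$$

with i.i.d. $N(0,\sigma^2)$ innovations. The $i$th row of $X$ is $(Y_{i-1},\dots,Y_{i-M})$, for $i=1,\dots,n$. The design can no longer be chosen separately from the coefficients, but the lower bound persists.

**Theorem 2.5.** *Fix $M\ge M_0$ and $12\le s\le M/4$, and define $\mathcal R$ with $\kappa=1/15$ and $\Lambda=\infty$. There are vectors $\beta^{(n)}$ satisfying (A2) and converging to a causal coefficient vector, with the following properties. For large $n$, the correlation matrix of the $M$ lags has smallest eigenvalue at least $1/15$, and*

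$$\liminf_{n\to\infty}P_{\beta^{(n)}}(L^*\ge c\mathcal R)\ge3/4 .$$

For $s\asymp(M\log^2M)^{1/3}$ this bound has order $s(M/\log M)^{1/3}$. In comparison, the error $L(\Gamma)$ of the true model has a limiting chi-square law with at most $s$ degrees of freedom.

## 3. An Example

Let $\sigma=1$ and let the columns have unit length. Suppose that the $s$ true regressors have mutual correlation $1/2$ and are orthogonal to the others. Their Gram matrix is $\frac12(I+\mathbf 1\mathbf 1')$, with inverse $2(I-\mathbf 1\mathbf 1'/(s+1))$. Give each of them the coefficient $\tau\sqrt{2s/(s+1)}$, so that its t statistic has noncentrality $\tau$. If $J$ contains $h$ true regressors, the Schur complement formula gives

$$\|(I-Q(J))X\beta\|^2=\tau^2\,\frac{s(s-h)}{h+1}.\tag{4}$$

Thus one true regressor removes about half of the squared bias. In the full model, however, each can be replaced by the others, so none needs to appear significant.

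The following informal calculation explains the exponent $1/3$. Cut the list at a level $t$ which a spurious statistic exceeds with probability $q$. If $\tau=1/t$, a true statistic exceeds it with probability of the same order. By (4), the squared bias is then about $s^2/\{t^2(1+sq)\}$, while the spurious regressors add about $Mqt^2$. For $sq\ge1$ the two terms balance at $\sqrt{sM}$. The ratio of this error to $s$ is largest when $sq$ is about one, that is, when $s^3$ is about $Mt^4$. The Appendix makes this rigorous and shows that, for fixed $\kappa$, no design is worse in order.

## Appendix

We take $\sigma=1$. Let $x_j$ be the columns of $X$. Put $\Omega=(X'X)^{-1}$ and $\omega_j=\Omega_{jj}^{1/2}$, and let $y_j$ be the columns of $X\Omega$. Then $y_j'x_k=\delta_{jk}$. The variables $Z_j=y_j'\varepsilon/\omega_j$ are standard normal, with correlations $R_{jk}=\Omega_{jk}/(\omega_j\omega_k)$. With $\tau_j=\beta_j/\omega_j$ and the usual estimator $\widehat\sigma$,

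$$\zeta_j:=\widehat\sigma T_j=\tau_j+Z_j .$$

Consequently $S_t=\{j:|\zeta_j|>t\}$ is one of $J_0,\dots,J_M$.

We have $L(J)=B(J)+V(J)$, where

$$B(J)=\|(I-Q(J))X\beta\|^2,\qquad V(J)=\|Q(J)\varepsilon\|^2 .$$

Along any nested list $B$ decreases and $V$ increases. Hence, for each member $S$ of the list,

$$\min_{J\text{ in the list}}L(J)\ge\min\{B(S),V(S)\}.\tag{5}$$

If $w\ne0$ vanishes on $J$, then $X\Omega w$ is orthogonal to $x_j$ for all $j\in J$. Projecting $X\beta$ on this vector gives

$$B(J)\ge\frac{(w'\beta)^2}{w'\Omega w}.\tag{6}$$

We also note that

$$\Psi(r,m)\ge c\min(r,\ell).\tag{7}$$

Only the third term of $\Psi$ needs checking. If $m\ge r^{1/4}$, then $m\ge c\ell^2$. Otherwise $r\ell^2/m^2\ge\sqrt r$, and the logarithm in that term is at least $\ell/2$.

### *A.1 Auxiliary Lemmas*

The first lemma controls sums of dependent terms without any bound on the largest eigenvalue of the design. The norm of a matrix is its operator norm.

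**Lemma A.1.** *For an index set $N$, unit vectors $v_j$ and functions $f_j$ with $Ef_j(Z_j)^2<\infty$,*

$$E\Big\|\sum_{j\in N}\omega_j\{f_j(Z_j)-Ef_j(Z_j)\}v_j\Big\|^2\le\|\Omega_{NN}\|\sum_{j\in N}\operatorname{Var}f_j(Z_j).$$

*Proof.* Expand $f_j-Ef_j(Z_j)=\sum_{k\ge1}\alpha_{jk}H_k$ in orthonormal Hermite polynomials. Since $EH_k(Z_i)H_l(Z_j)=\delta_{kl}R_{ij}^k$, the left side equals

$$\sum_{k\ge1}\sum_{i,j\in N}\alpha_{ik}\alpha_{jk}\,\Omega_{ij}K^{(k)}_{ij},\qquad K^{(k)}_{ij}=R_{ij}^{k-1}\,v_i'v_j .$$

By the Schur product theorem $K^{(k)}$ is positive semidefinite, and it has unit diagonal. Its entrywise product with $\|\Omega_{NN}\|I-\Omega_{NN}$ is also positive semidefinite. The $k$th term is therefore at most $\|\Omega_{NN}\|\sum_j\alpha_{jk}^2$. ∎

For $t\ge1$ and a standard normal $Z$, put $p_t(\tau)=P(|\tau+Z|>t)$ and $q=p_t(0)$. The function $p_t$ is even and increases in $|\tau|$, and $t^2\asymp\log(e/q)$.

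**Lemma A.2.** *For $t\ge1$ and $\tau,u\ge0$:*

(a) $p_t(\tau)\le qe^{2\tau t}$;

(b) $E(|Z|-t)_+^2\le2q/t^2$;

(c) *if $\tau\ge u/t$, then* $\displaystyle \tau^2\,\frac{1-p_t(\tau)}{p_t(\tau)}\le C\Big(t^2+\frac{e^{-u/4}}{qt^2}\Big)$.

*Proof.* Let $\bar\Phi$ be the normal tail. Its hazard rate is increasing, is at least $x$ at the point $x$, and is at most $t+1/t\le2t$ at $t$. Thus $p_t(\tau)\le2\bar\Phi(t-\tau)\le qe^{2\tau t}$, which is (a). Also $P(|Z|>t+x)\le qe^{-tx}$, which integrates to (b).

For $\tau\le t$ we have $p_t(\tau)\ge\bar\Phi(t-\tau)\ge\frac12qe^{\tau t/2}$. The left side of (c) is then at most $2x^2e^{-x/2}/(qt^2)$ with $x=\tau t\ge u$, and $x^2e^{-x/2}\le Ce^{-u/4}$. For $\tau>t$ it is at most $2\tau^2e^{-(\tau-t)^2/2}\le Ct^2$. ∎

The next lemma gives the cost of the spurious regressors in $S_t$.

**Lemma A.3.** *Let the columns have unit length. Suppose that $N\cap\Gamma=\emptyset$, $\|\Omega_{NN}\|\le15$, $t\ge1$ and $\nu=|N|q\ge10^4$. Then*

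$$P\{V(S_t\cap N)>\nu t^2/2400\}\ge0.9 .$$

*Proof.* Put $D=|S_t\cap N|$ and

$$v=v(\varepsilon)=\sum_{j\in N}\omega_j\operatorname{sgn}(Z_j)(|Z_j|-t)_+\,x_j .$$

This vector lies in the span of the columns indexed by $S_t\cap N$. Lemmas A.1 and A.2(b) give $E\|v\|^2\le30\nu/t^2$. Moreover $ED=\nu$. Since $\omega_j\ge1$, Lemma A.1 with all $v_j$ equal gives $\operatorname{Var}D\le15\nu$.

For a Lipschitz map $v:\mathbb R^n\to\mathbb R^n$, the second order Stein formula (Bellec and Zhang, 2021, Theorem 2.1) states that

$$E(\varepsilon'v-\operatorname{tr}\nabla v)^2=E\|v\|^2+E\operatorname{tr}\{(\nabla v)^2\}.$$

Here the Jacobian is almost surely $\sum_{j\in S_t\cap N}x_jy_j'$, an idempotent matrix with trace $D$. So $E(\varepsilon'v-D)^2\le31\nu$, and hence $E(\varepsilon'v-\nu)^2\le92\nu$. By the Chebyshev and Markov inequalities, with probability at least $0.9$ both $\varepsilon'v\ge\nu/2$ and $\|v\|^2<600\nu/t^2$. On this event use $V(S_t\cap N)\ge(\varepsilon'v)^2/\|v\|^2$. ∎

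**Lemma A.4.** *For $r>0$ and $m\ge1$ there are $t\ge1$ and $\tau>0$ such that $q=10^{-3}/(\ell\sqrt{1+r})$, $p:=p_t(\tau)\le1/100$, and*

$$\min\Big\{rqt^2,\ \frac{\tau^2}{m^{-1}+p}\Big\}\ge c\Psi(r,m).$$

*Proof.* Put $\rho=\ell\sqrt{1+r}\ge1$ and define $t$ by $q=10^{-3}/\rho$. Then $t^2\asymp\ell$, so $rqt^2\asymp\min(r,\sqrt r)$.

Take $\tau=u/t$ with $u=\frac12\log(e+\rho/m)$. By Lemma A.2(a), $p\le10^{-3}(e/\rho+1/m)\le1/100$. Hence

$$\frac{\tau^2}{m^{-1}+p}\ge c\,\frac{u^2}{\ell}\min(m,\rho).$$

It remains to note that $u\ge1/2$, $\rho/\ell\ge\sqrt r$ and $4u\ge\log(e+r\ell^2/m^2)$. ∎

### *A.2 Proof of Theorem 2.1*

Put $r=\kappa M/s$ and $m=\min(s,\Lambda)$, and take $t,\tau,q,p$ from Lemma A.4. Let

$$m_0=\min(s,\lfloor\Lambda\rfloor-1)\ge m/3,\qquad s_0=m_0\lfloor s/m_0\rfloor\ge s/2 .$$

Arrange $2s_0$ variables in $s_0/m_0$ blocks, each consisting of $m_0$ pairs. Define a matrix $\Sigma_0$ with unit diagonal as follows. The entry within a pair is $1-\kappa$. The entries between different pairs of one block are $(1-\kappa)/2$. All other off-diagonal entries vanish. Let $N$ index the $M-2s_0\ge M/2$ variables outside the blocks.

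Each block has eigenvalue

- $\kappa$ on vectors that are antisymmetric within pairs;
- $1$ on vectors that are constant within pairs and sum to zero;
- $1+(1-\kappa)m_0\in[m_0/2,\Lambda]$ on constant vectors.

So the spectrum of $\Sigma_0$ lies in $[\kappa,\Lambda]$, and $(\Sigma_0^{-1})_{jj}\ge1/(2\kappa)$ for $j\notin N$. Set $\beta_j=\tau/(2\sqrt\kappa)$ for one member of each pair, and $\beta_j=0$ elsewhere.

It would suffice to take $X'X=\Sigma_0$. For later use we prove that $P(L^*\ge c\mathcal R)\ge0.8$ whenever

$$\tfrac12\Sigma_0\preceq X'X\preceq2\Sigma_0 .\tag{8}$$

Under (8), $\omega_j^2\ge1/(4\kappa)$ for $j\notin N$, so all $|\tau_j|\le\tau$. Let $H$ count the pairs that meet $S_t$. Then $EH\le2s_0p$, and with probability at least $0.9$,

$$H\le20s_0p\le s_0/5.$$

Let $w_1$ be the indicator of all the pairs and $w_2$ that of the pairs meeting $S_t$. The list of eigenvalues gives $w_1'\Sigma_0^{-1}w_1\le4s_0/m_0$ and $w_2'\Sigma_0^{-1}w_2\le2H$. Apply (6) to $w=w_1-w_2$, using $\Omega\preceq2\Sigma_0^{-1}$. On the event above,

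$$B(S_t)\ge\frac{(s_0-H)^2\tau^2}{4\kappa\,(16s_0/m_0+8H)}\ge c\,\frac s\kappa\,\frac{\tau^2}{m^{-1}+p}\ge c\mathcal R .$$

Next, (8) gives $\|x_j\|^2\le2$ and $\|\Omega_{NN}\|\le2$. Scaling the columns to unit length changes neither $S_t$ nor $V$, and leaves $\|\Omega_{NN}\|\le4$. Since $r\le M$, we have $|N|q\ge10^4$ for $M\ge M_0$. By Lemma A.3, with probability at least $0.9$,

$$V(S_t)\ge cMqt^2=c\,\frac s\kappa\,rqt^2\ge c\mathcal R .$$

The assertion follows from (5). ∎

### *A.3 Proof of Proposition 2.1*

Minimizing (2) amounts to minimizing $RSS(J)e^{\pi(|J|)/n}$, where $\pi(j)=ja_n-n\log(1-c_{n,j}/n)$. We claim that

$$120\,d(j)\le\pi(j)\le1240\,d(j)\le620\,n .\tag{9}$$

The upper bounds follow from $j\le d(j)\le M$ and $c_{n,j}\le M\le n/2$. The lower bound is clear when $120\,d(j)\le M$. Otherwise $d(j)/M>8e^{-7}$, so $j/M>e^{-7}$. Then $d(j)\le8j$ and $ja_n\ge120\,d(j)$.

For a fixed non empty $J$, put $\eta_J=\varepsilon'(I-Q(J))X\beta/\sqrt{B(J)}$, with $\eta_J=0$ if $B(J)=0$. The variable $U(J)=V(J)+\eta_J^2$ is chi-square with at most $|J|+1$ degrees of freedom. Let $W=\max_J\{U(J)-12d(|J|)\}_+$. Since $\binom Mj\le e^{d(j)}$,

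$$Ee^{W/4}\le1+\sum_{j=1}^M2^{(j+1)/2}e^{-2d(j)}\le2,$$

so $EW\le C$. The difference $\Delta(J)=RSS(J)-\|\varepsilon\|^2$ equals $B(J)+2\eta_J\sqrt{B(J)}-V(J)$. Therefore

$$\tfrac12B(J)-2U(J)\le\Delta(J)\le\tfrac32B(J)+2U(J).\tag{10}$$

Let $G$ be the event that $\|\varepsilon\|^2\le2n$ and the full model has residual sum of squares at least $n/4$. Chi-square tail bounds give $P(G^c)\le2e^{-cn}$. For $J\in\mathcal F$, the definition of $\widehat J$ and (9) yield

$$RSS(\widehat J)\{1+\pi(|\widehat J|)/n\}\le RSS(J)\{1+C\pi(|J|)/n\}.$$

On $G$, by (9) and (10), this implies

$$\Delta(\widehat J)+30\,d(|\widehat J|)\le C\{B(J)+d(|J|)+W\}.$$

Moreover, (10) gives

$$L(\widehat J)\le2\Delta(\widehat J)+5U(\widehat J)\le2\Delta(\widehat J)+60\,d(|\widehat J|)+5W.$$

Thus on $G$ we have $L(\widehat J)\le C\{B(J)+d(|J|)+W\}$, simultaneously for all $J\in\mathcal F$.

Comparison with the full model always gives $RSS(\widehat J)\le C\|\varepsilon\|^2$, and so $L(\widehat J)\le C\|\varepsilon\|^2$. By the Cauchy–Schwarz inequality, $G^c$ contributes at most $C$ to the expectation. Additive constants are absorbed because $d(j)\ge1$. ∎

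### *A.4 Proofs of Theorem 2.2 and Corollary 2.1*

Scale the columns to unit length, so that $\|\Omega\|\le1/\kappa$. Put $r=\kappa M/s$ and $m=\min(s,\Lambda)$. Using the full model in Proposition 2.1 gives $EL(\widehat\Gamma)\le CM=Csr/\kappa$. By (7) this settles the case $r\le9$, so assume $r>9$.

Fix $t\ge1$ and $u\ge0$. Split $\Gamma$ into $\Gamma_1=\{j\in\Gamma:|\tau_j|<u/t\}$ and $\Gamma_2=\Gamma\setminus\Gamma_1$. The Gram matrix of the true regressors has norm at most $m$, so

$$\Big\|\sum_{j\in\Gamma_1}\beta_jx_j\Big\|^2\le m\sum_{j\in\Gamma_1}\tau_j^2\omega_j^2\le\frac s\kappa\,\frac{mu^2}{t^2}.$$

For $\Gamma_2$ we regard $S_t$ as a random sample of the true regressors and weight it by inverse inclusion probabilities. This adapts Maurey's sampling argument (Pisier, 1981), with Lemma A.1 replacing independence. The vector

$$v=\sum_{j\in\Gamma_2}\frac{\mathbf 1\{j\in S_t\}}{p_t(\tau_j)}\,\beta_jx_j$$

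lies in the span of the columns in $S_t$ and has mean $\sum_{j\in\Gamma_2}\beta_jx_j$. By Lemmas A.1 and A.2(c),

$$E\|v-Ev\|^2\le\frac1\kappa\sum_{j\in\Gamma_2}\tau_j^2\,\frac{1-p_t(\tau_j)}{p_t(\tau_j)}\le C\,\frac s\kappa\Big(t^2+\frac{e^{-u/4}}{qt^2}\Big).$$

Since $B(S_t)\le\|X\beta-v\|^2$, the sum of these two bounds is a bound on $EB(S_t)$.

We apply Proposition 2.1 with the non empty member $J=S_t\cup J_1$ of the list. It satisfies $B(J)\le B(S_t)$ and $|J|\le s+|S_t\setminus\Gamma|$. Extend $d$ to $[0,\infty)$ by $d(0)=0$ and $d(x)=M$ for $x\ge M$. It is then concave, non decreasing and subadditive, so

$$E\,d(|J|)\le d(s)+d(Mq)\le\frac s\kappa\{2\ell+rq\log(e/q)\}.$$

If $1/(r\ell^2)\le q\le1/(\ell\sqrt r)$, then $t\ge1$ and $t^2\asymp\log(e/q)\asymp\ell$. For every such $q$ and every $u\ge0$ we have obtained

$$EL(\widehat\Gamma)\le C\,\frac s\kappa\Big\{\ell+rq\ell+\frac{mu^2}{\ell}+\frac{e^{-u/4}}{q\ell}\Big\}.\tag{11}$$

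The choice $q=1/(\ell\sqrt r)$, $u=0$ bounds the braces by $C\sqrt r$. Let $A=r\ell^2/m^2$. If $A\le1$, then $m/\ell\ge\sqrt r$, so $\Psi=\sqrt r$ and we are done. If $A>1$, we may also take $q=m/(r\ell^2)$ and $u=4\log A$. The braces then equal

$$\ell+\frac m\ell\,(2+16\log^2A).$$

By (7), the smaller of the two bounds is at most $C\Psi(r,m)$. This proves Theorem 2.2. ∎

*Proof of Corollary 2.1.* Put $K=\kappa M$. If $K<1$, then $\mathcal R\le M$ for every $s$, and $\mathcal R\asymp M$ for $s=1$ by (7).

If $K\ge1$, put $\lambda=\log(e+K)$ and $s_*=(K\lambda^2)^{1/3}$. For $s\ge s_*$,

$$\Psi(K/s,s)\le\sqrt{K/s_*}=(K/\lambda)^{1/3}.$$

For $s\le\lceil s_*\rceil$ we have $\ell\asymp\lambda$, and so

$$\Psi(K/s,s)\le C\,\frac s\lambda\log^2\{e+(s_*/s)^3\}\le C\,\frac{s_*}\lambda=C(K/\lambda)^{1/3}.$$

At $s=\lceil s_*\rceil$ each of the three terms of $\Psi$ is at least $c(K/\lambda)^{1/3}$, and this $s$ is at most $M/4$ for $M\ge M_0$. Thus $\max_s\mathcal R/s\asymp\kappa^{-1}(K/\lambda)^{1/3}$. In both cases the assertion follows from Theorems 2.1 and 2.2. ∎

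### *A.5 Proof of Theorem 2.3*

Put $\lambda=\log M$, $\tau=\lambda^{-1/2}$ and $k=\lceil M^{2/3}\rceil$. Let $s$ be the largest integer not exceeding $M^{1/3}\lambda$ for which $M-s$ is even, and write $M-s=2\nu$. We draw the design and the coefficients at random.

Fix $s$ disjoint groups of $g=\lfloor M/s\rfloor$ indices. Form $\Gamma$ by choosing one index uniformly from each group, independently. On $\Gamma$ use the Gram matrix and the coefficients of Sec. 3. Split the remaining indices, in their natural order, into two halves of size $\nu$. Make their columns orthogonal to those in $\Gamma$, with Gram matrix

$$\begin{pmatrix}I&O/2\\O'/2&I\end{pmatrix},$$

where $O$ is an independent Haar distributed orthogonal matrix. Every design obtained in this way has smallest eigenvalue $1/2$.

The variable $\widehat\sigma$ and the randomization of the rule are independent of $(\Gamma,O,X'\varepsilon)$, and we condition on them. The set $S$ of the first $k$ indices is then a function of $\zeta$. We show that $B(S)$ and $V(S)$ both exceed $cM^{2/3}$ with probability tending to one as $M\to\infty$, uniformly over such functions. By (5) and averaging, some fixed pair $(\Gamma,O)$ then has the required property.

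Let $a$ and $b$ be the restrictions of $\zeta$ to the two halves. Given $O$, they are standard normal vectors with cross-covariance $-O/2$. Hence we may write

$$Ob=-\tfrac12a-\tfrac{\sqrt3}2\,\xi,\tag{12}$$

where $O$, $a$ and $\xi\sim N(0,I_\nu)$ are independent.

**Step 1: comparison with independent statistics.** Under an auxiliary law $P_0$, let $\Gamma$ be as above and let $\zeta\sim N(\tau\mathbf 1_\Gamma,I)$ given $\Gamma$. After $O$ is integrated out, the density of $(\Gamma,\zeta)$ with respect to $P_0$ is a product of two factors, which are independent under $P_0$ given $\Gamma$.

The first factor corresponds to $\zeta_\Gamma$. Its covariance matrix has eigenvalues $\theta_1=1/s$ and $\theta_2=\dots=\theta_s=1+1/s$. The second moment of this factor is

$$\prod_{i=1}^s\{\theta_i(2-\theta_i)\}^{-1/2}\le2\sqrt s .$$

The second factor is the kernel of the operator $f\mapsto E[f(b)\mid a]$ on Gaussian $L^2$. Its second moment is the squared Hilbert–Schmidt norm of this operator. By (12), the operator first averages $f$ over the orthogonal group, and then multiplies the Hermite component of degree $j$ by $2^{-j}$. Radial functions have an orthonormal basis of Laguerre polynomials in $\|x\|^2/2$, with one member in each even Hermite degree (cf. Kibble, 1941). The second moment is thus $\sum_{i\ge0}16^{-i}=16/15$.

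For large $M$ the product of the two moments is at most $M$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ determined by $(\Gamma,\zeta)$ satisfies

$$P(\mathcal E)\le\{MP_0(\mathcal E)\}^{1/2}.\tag{13}$$

**Step 2: the bias.** Let $H=|S\cap\Gamma|$. Under $P_0$ and given $\zeta$, the true indices in different groups are independent. Within a group, their probabilities are proportional to $e^{\tau\zeta_j}$. The event $\max_j|\zeta_j|\le4\sqrt\lambda$ fails with $P_0$-probability at most $2M^{-3}$, and on this event each of these probabilities is at most $e^8/g$.

There $H$ is conditionally a sum of independent Bernoulli variables. For large $M$ its conditional mean is at most $e^8k/g\le2e^8\lambda$, so $E_0(e^H\mid\zeta)\le\exp(4e^8\lambda)$. Therefore

$$P_0\{H>(4e^8+2)\lambda\}\le3M^{-2}.$$

By (13), $H\le C\lambda$ with $P$-probability tending to one. Formula (4) then gives $B(S)\ge cs^2/\lambda^2\ge cM^{2/3}$.

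**Step 3: the variance.** For large $M$ we have $k\ge2s$, so $S$ contains at least $k/4$ indices from one of the halves. The halves are treated in the same way, and we consider the first. Condition on $\Gamma$ and $\zeta_\Gamma$, which are independent of $(O,a,b)$.

The columns in the first half are orthonormal. Their inner products with $\varepsilon$ form the vector $z=\frac2{\sqrt3}(a+Ob/2)$. Let $z^\perp$ be its component orthogonal to $a$. By (12), $\|z^\perp\|^2\sim\frac14\chi^2_{\nu-1}$.

Given $(a,b)$, the density of $O$ with respect to Haar measure is proportional to $\exp(-\frac23a'Ob)$. It is invariant under left multiplication by orthogonal matrices fixing $a$. Consequently, given $a$, $b$ and $\|z^\perp\|$, the direction of $z^\perp$ is uniform in $a^\perp$.

Put $k'=\lceil k/4\rceil-1$. Choose a $k'$-dimensional subspace $F\subset a^\perp$ as a measurable function of $(a,b)$. When $S$ has at least $k/4$ indices in the first half, choose $F$ to be supported on those indices. In that case $V(S)\ge\|P_Fz\|^2$, where $P_F$ is the projection on $F$.

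The ratio $\|P_Fz\|^2/\|z^\perp\|^2$ has the beta law with parameters $k'/2$ and $(\nu-1-k')/2$, and is independent of $\|z^\perp\|$. Thus $\|P_Fz\|^2\sim\frac14\chi^2_{k'}$. Accounting for both halves,

$$P\{V(S)<k/32\}\le2P(\chi^2_{k'}<k/8)\to0 .\qquad∎$$

### *A.6 Proof of Theorem 2.4*

With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times M$ standard Gaussian matrix lie within $\sqrt M+x$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). Taking $x=\sqrt n/10$ shows that $X/\sqrt n$ satisfies (8) with probability at least $1-2e^{-n/200}$.

For the lower bound, use $\Sigma_0$ from Sec. A.2 and divide the coefficients defined there by $\sqrt n$. Conditionally on $X$, the bound proved under (8) applies. Its unconditional probability is at least $0.8(1-2e^{-n/200})\ge3/4$.

For the upper bound, (8) implies (A1) with $\kappa/4$ and $4\Lambda$ in place of $\kappa$ and $\Lambda$. This changes (3) by a bounded factor, and Theorem 2.2 applies conditionally on $X$. When (8) fails, the conditional risk is at most $CM$ by Proposition 2.1. The resulting contribution is at most $CMe^{-n/200}\le C$, while $\mathcal R\ge c$ by (7). ∎

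### *A.7 Proof of Theorem 2.5*

Put $k=\lfloor\sqrt{s/3}\rfloor\ge2$ and $s_0=k^2\ge s/12$. Let $\beta^0_j=(1-1/k)/k$ for $j\le k$, and $\beta^0_j=0$ otherwise. Take $t,\tau,q,p$ from Lemma A.4 with $r=M/(15s)$ and $m=s$. Define

$$\mathcal I=\{k+1,\dots,k+2s_0\},\qquad N=\{k+2s_0+1,\dots,M\},\qquad\beta^{(n)}=\beta^0+\frac{\tau}{2\sqrt n}\mathbf 1_{\mathcal I}.$$

There are at most $3s_0\le s$ non zero coefficients, and $|N|\ge M/2$. For large $n$ the coefficients are non negative with sum less than one, so the process is causal.

**Step 1: the limiting design.** Let $\phi(z)=1-\sum_j\beta_j^0z^j$ and $1/\phi(z)=\sum_{i\ge0}\psi_iz^i$. For $1\le i\le k$,

$$\psi_i=\beta_1^0(1+\beta_1^0)^{i-1}\le e/k.$$

The recursion for $\psi_i$ extends the bounds $0\le\psi_i\le e/k$ to all $i\ge1$. Since $\sum_i\psi_i=1/\phi(1)=k$, the process with coefficients $\beta^0$ has variance $\sum_i\psi_i^2\le1+e$.

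Let $\Sigma_0$ be the covariance matrix of its $M$ lags, and let $\phi*w$ be the convolution of the coefficients of $\phi$ with $w$. The spectral density is $|\phi|^{-2}/(2\pi)$. Parseval's identity and the Cauchy–Schwarz inequality give $(w'v)^2\le\|\phi*w\|^2\,v'\Sigma_0v$ for all $v,w\in\mathbb R^M$. Taking $v=\Sigma_0^{-1}w$ yields

$$w'\Sigma_0^{-1}w\le\|\phi*w\|^2\le4\|w\|^2.\tag{14}$$

The inverse correlation matrix therefore has norm at most $4(1+e)<15$. By continuity, this proves the eigenvalue assertion. Also $(\Sigma_0^{-1})_{jj}\ge1/(1+e)>1/4$.

**Step 2: passage to the limit.** For fixed $\beta^0$ it is classical (Brockwell and Davis, 1991, Chap. 8) that

$$X'X/n\xrightarrow{P}\Sigma_0,\qquad X'\varepsilon/\sqrt n\xrightarrow{d}N(0,\Sigma_0).$$

The same limits hold under $\beta^{(n)}$. To see this, generate all the processes from the same innovations. Their moving average coefficients converge in $\ell^2$, so the corresponding designs satisfy $E\|X^{(n)}-X^0\|_F^2=o(n)$, where $\|\cdot\|_F$ is the Frobenius norm. By orthogonality of martingale differences, also $E\|(X^{(n)}-X^0)'\varepsilon\|^2=o(n)$.

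The variables $H=|S_t\cap\mathcal I|$ and $V(S_t\cap N)$ are functions of $(X'X/n,\,X'\varepsilon/\sqrt n)$. These functions do not depend on $n$ and are almost surely continuous at the limit. Their limit law is that arising in a deterministic design with Gram matrix $\Sigma_0$ and coefficients $\frac\tau2\mathbf 1_{\mathcal I}$. In that design all noncentralities are at most $\tau$, and $|N|q\ge10^4$ for $M\ge M_0$. By the Markov inequality and Lemma A.3, the event

$$H\le20s_0p\le s_0/5,\qquad V(S_t)\ge cMqt^2\tag{15}$$

has probability with lower limit at least $0.8$.

**Step 3: the bias.** Put $w_j=(1-|j-k-s_0|/s_0)_+$. This vector is supported in $\mathcal I$ and has sum $s_0$. Further,

$$(\phi*w)_j=\frac{w_j}k+\frac{1-1/k}{k}\sum_{i=1}^k(w_j-w_{j-i}).$$

Each coordinate has absolute value at most $1/k+k/s_0=2/k$, and at most $3s_0$ of them are non zero. Hence $\|\phi*w\|^2\le12$.

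Let $\tilde w$ be obtained from $w$ by setting the coordinates in $S_t$ to zero. By (14),

$$\tilde w'\Sigma_0^{-1}\tilde w\le24+8H,\qquad\text{while}\qquad\sqrt n\,\tilde w'\beta^{(n)}\ge(s_0-H)\tau/2 .$$

With probability tending to one, $n\Omega\preceq2\Sigma_0^{-1}$. Inequalities (5) and (6) are algebraic and remain valid in autoregression. On the intersection of this event with (15),

$$B(S_t)\ge\frac{(s_0-H)^2\tau^2}{8(24+8H)}\ge cs\,\frac{\tau^2}{s^{-1}+p}.$$

By Lemma A.4, both $B(S_t)$ and $V(S_t)$ are then at least $c\mathcal R$, and (5) completes the proof. ∎
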